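# Midpoint Gaps and Strong Convergence of a Proximal-Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Kuo and Sahu for shrinking $(\varphi,f)$-generalized projections. The theorem concerns a sequence of $\varphi$-firmly nonexpansive mappings with a common fixed point and property $(\mathcal A)$, taken in the direction in which their proof uses it. We apply one elementary lemma on midpoints, first to the iterates and then to their images. No modulus of convexity, optimality condition for the projections, or demiclosedness principle is needed. The proof covers the original setting and works in every reflexive, smooth, locally uniformly convex Banach space.

## 1. Introduction

Throughout, $X$ is a real Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. An arrow between vectors means norm convergence, and $F(T)$ is the fixed point set of a mapping $T$. Fix a *gauge* $\varphi$, that is, an increasing homeomorphism of $[0,\infty)$ onto itself, and put
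$$\Phi(t)=\int_0^t\varphi(s)\,ds,\qquad N(x)=\Phi(\|x\|).$$
The function $N$ is convex and continuous, and $\Phi(t)/t\to\infty$ as $t\to\infty$.

Suppose that $X$ is smooth, so that every nonzero vector has exactly one norming functional. The *duality mapping* $J=J_\varphi:X\to X^*$ is then determined by
$$\|Jx\|=\varphi(\|x\|),\qquad \langle x,Jx\rangle=\|x\|\varphi(\|x\|), \tag{1}$$
and the *Bregman distance* $D=D_\varphi$ is
$$D(x,z)=N(x)-N(z)-\langle x-z,Jz\rangle. \tag{2}$$
For a convex function $f$, the *$(\varphi,f)$-generalized projection* $\Pi_K^{\varphi,f}(u)$ is the minimizer of $D(\cdot,u)+f$ on $K$. Its existence and uniqueness are proved in Proposition 4.

Takahashi, Takeuchi, and Kubota [1] introduced the shrinking projection method in Hilbert spaces. Reich and Sabach [2] studied it for Bregman distances, and Li, Huang, and O'Regan [3] for projections with an additional convex term. Kuo and Sahu [4, Theorem 28] stated a strong convergence theorem for $\Pi^{\varphi,f}$ in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Their proof rests on uniform convexity of $N$ on balls, uniform norm-to-weak* continuity of $J$ on bounded sets, and a demiclosedness result.

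The two shortest arguments we know for theorems of this kind were given in other settings. Bauschke, Chen, and Wang [5, 6] show that the iterates form a Cauchy sequence, in Hilbert spaces and for Bregman distances in finite dimensions. Kimura and Takahashi [7], for $\varphi(t)=t$ and $f=0$, invoke a theorem on projections onto Mosco convergent sets [8].

We borrow two ideas from this work. One is to test the cutting inequality at the limit point [6, 7]. The other is that closedness under norm limits can replace demiclosedness [5, 6]. Comparing a minimizer with a midpoint is also classical; see Combettes [9] for its use in outer approximation methods. Our contribution is to obtain the convergence of both the iterates and their images from a single midpoint lemma, in which one of the two points is fixed.

Section 2 collects background. Section 3 proves the midpoint lemma, and Section 4 treats $\varphi$-firmly nonexpansive mappings. Section 5 proves the theorem, compares the proof with earlier ones, and records two corrections to [4].

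## 2. Preliminaries

The space $X$ is *locally uniformly convex* if
$$\|z_n\|\to\|x\|\ \text{ and }\ \|x+z_n\|\to2\|x\|\quad\Longrightarrow\quad z_n\to x. \tag{3}$$
**From now on, $X$ is reflexive, smooth, and locally uniformly convex.** The spaces in [4, Theorem 28] have these properties. Indeed, uniform convexity implies (3) and, by the Milman–Pettis theorem, reflexivity, while Gâteaux differentiability of the norm is equivalent to smoothness.

We use two textbook compactness facts [10]. Closed balls of $X^*$ are weak* compact. Bounded closed convex subsets of $X$ are weakly compact, so that:

**(R)** A decreasing sequence of nonempty bounded closed convex subsets of $X$ has a common point.

The next lemma is standard [11].

**Lemma 1.**

(a) *$D(x,z)\ge0$ for all $x,z\in X$.*

(b) *If $z_n\to x$ and $w_n\to w$, then $\langle w_n,Jz_n\rangle\to\langle w,Jx\rangle$.*

*Proof.* (a) By (1) and the convexity of $\Phi$,
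$$\langle x-z,Jz\rangle\le\varphi(\|z\|)(\|x\|-\|z\|)\le N(x)-N(z).$$

(b) By (1), $\|Jz_n\|\to\varphi(\|x\|)$ and $\langle x,Jz_n\rangle\to\|x\|\varphi(\|x\|)$. Every weak* cluster point $j$ of $\{Jz_n\}$ therefore satisfies $\|j\|\le\varphi(\|x\|)$ and $\langle x,j\rangle=\|x\|\varphi(\|x\|)$, so $j=Jx$ by smoothness. Thus the bounded sequence $\{Jz_n\}$ converges weak* to $Jx$, which gives (b). $\square$

## 3. Bregman Distance and Midpoint Gap

Define the *midpoint gap* of $N$ by
$$\Delta(x,z)=N(x)+N(z)-2N\Big(\frac{x+z}{2}\Big)\ge0.$$
For $\varphi(t)=t$, the following lemma is a familiar reformulation of (3); see [12, Chapter II]. A general gauge causes no extra difficulty. The sequence is not assumed to be bounded.

**Lemma 2.** *If $\Delta(x,z_n)\to0$, then $z_n\to x$. In particular, $\Delta(x,z)>0$ for $z\ne x$.*

*Proof.* Put $r=\|x\|$ and $k(t)=\Phi(r)+\Phi(t)-2\Phi(\frac{r+t}2)$ for $t\ge0$. Then $k(r)=0$, and $k'(t)=\varphi(t)-\varphi(\frac{r+t}2)$ has the sign of $t-r$. So $k$ increases strictly as $t$ moves away from $r$ in either direction. The triangle inequality gives $k(\|z_n\|)\le\Delta(x,z_n)\to0$, and hence $\|z_n\|\to r$. Consequently,
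$$2\Phi\big(\tfrac12\|x+z_n\|\big)=\Phi(r)+\Phi(\|z_n\|)-\Delta(x,z_n)\to2\Phi(r).$$
Thus $\|x+z_n\|\to2r$, and (3) applies. $\square$

**Lemma 3.** *For all $x,z\in X$, we have $\Delta(x,z)\le D(x,z)$. If $\langle x-z,Jx-Jz\rangle\le0$, then $x=z$.*

*Proof.* By (2), $D(x,z)-\Delta(x,z)=2D(\frac{x+z}2,z)\ge0$. Hence
$$\langle x-z,Jx-Jz\rangle=D(x,z)+D(z,x)\ge\Delta(x,z),$$
and the second assertion follows from Lemma 2. $\square$

**Proposition 4.** *Let $f:X\to[0,+\infty]$ be convex and lower semicontinuous, let $u\in X$, and put $h=D(\cdot,u)+f$. The sublevel sets of $h$ are bounded, closed, and convex. On each nonempty closed convex set $K\subset\operatorname{dom}f$, the function $h$ has a unique minimizer $v=\Pi_K^{\varphi,f}(u)$, and*
$$\Delta(z,v)\le h(z)-h(v)\qquad(z\in K). \tag{4}$$

*Proof.* The function $h$ is nonnegative, convex, and lower semicontinuous, and
$$h(z)\ge\Phi(\|z\|)-\|Ju\|\,\|z\|-N(u)\to\infty\quad\text{as }\|z\|\to\infty.$$
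This proves the first assertion. Applying (R) to the sets $\{z\in K:h(z)\le\inf_Kh+1/n\}$ gives a minimizer $v$. Since $h-N$ is convex, every $z\in K$ satisfies
$$2h(v)\le2h\Big(\frac{z+v}2\Big)\le h(z)+h(v)-\Delta(z,v).$$
This is (4), and uniqueness follows from Lemma 2. $\square$

## 4. $\varphi$-Firmly Nonexpansive Mappings

Let $C$ be a nonempty closed convex subset of $X$. The following notion comes from [13]; see also [4, 14].

**Definition 5.** A mapping $T:C\to C$ is *$\varphi$-firmly nonexpansive* if
$$\langle Tz-Tw,JTz-JTw\rangle\le\langle Tz-Tw,Jz-Jw\rangle\qquad(z,w\in C). \tag{5}$$

We need two known properties of such mappings (compare [13, 14]).

**Proposition 6.** *Let $T:C\to C$ be $\varphi$-firmly nonexpansive.*

(a) *A point $p\in C$ is fixed by $T$ if and only if $\langle p-Tz,Jz-JTz\rangle\le0$ for all $z\in C$. In particular, $F(T)$ is closed and convex.*

(b) *If $z_n\in C$, $z_n\to x$, and $Tz_n\to x$, then $Tx=x$.*

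*Proof.* (a) If $Tp=p$, the inequality is (5) with $w=p$. Conversely, take $z=p$ and use Lemma 3.

(b) Take $z=z_n$ and $w=x$ in (5). By Lemma 1(b), the limit inequality is $\langle x-Tx,Jx-JTx\rangle\le0$. Lemma 3 gives $Tx=x$. $\square$

## 5. Convergence Theorems

We say that a sequence $\{T_n\}$ of self-mappings of $C$ has *property $(\mathcal A)$ with respect to* $T:C\to C$ if, for every bounded sequence $\{z_n\}$ in $C$,
$$z_n-T_nz_n\to0\quad\Longrightarrow\quad z_n-Tz_n\to0. \tag{6}$$
This is the implication used in the proof of [4, Theorem 28]; see Remark 10.

**Theorem 7.** *Let $X$ be a reflexive, smooth, locally uniformly convex Banach space, for instance a uniformly convex space with a uniformly Gâteaux differentiable norm. Let $\varphi$ be a gauge, $C\subset X$ a nonempty closed convex set, and $f:X\to[0,+\infty]$ a convex lower semicontinuous function with $C\subset\operatorname{dom}f$. Let $T,T_1,T_2,\dots$ be $\varphi$-firmly nonexpansive self-mappings of $C$ such that $F(T)=\bigcap_nF(T_n)\ne\emptyset$ and $\{T_n\}$ has property $(\mathcal A)$ with respect to $T$. Given $u\in X$, put $C_1=C$ and*
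$$
\begin{aligned}
x_n&=\Pi_{C_n}^{\varphi,f}(u),\qquad y_n=T_nx_n,\\
C_{n+1}&=\{z\in C_n:\langle z-y_n,Jx_n-Jy_n\rangle\le0\}.
\end{aligned} \tag{7}
$$
*Then $\{x_n\}$ is well defined and converges strongly to $\Pi_{F(T)}^{\varphi,f}(u)$.*

*Proof.* Put $h=D(\cdot,u)+f$.

*Step 1. Choice of the limit.* By induction and Proposition 6(a), each $C_n$ is closed, convex, and contains $F(T)$. Hence (7) is well defined by Proposition 4. As the sets $C_n$ decrease, $h(x_n)$ increases to a limit
$$\ell\le\inf_{F(T)}h<\infty.$$
The sets $\{z\in C_n:h(z)\le\ell\}$ are bounded, closed, convex, and decreasing, and the $n$th contains $x_n$. By (R), there is a point $x\in\bigcap_nC_n$ with $h(x)\le\ell$.

*Step 2. Both $\{x_n\}$ and $\{y_n\}$ converge to $x$.* Since $x\in C_n$, inequality (4) gives
$$\Delta(x,x_n)\le\ell-h(x_n)\to0.$$
By Lemma 2, $x_n\to x$, and so $D(x,x_n)\to0$ by (1) and (2). Expanding (2) and using $x\in C_{n+1}$, we get
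$$D(x,x_n)-D(x,y_n)=D(y_n,x_n)-\langle x-y_n,Jx_n-Jy_n\rangle\ge0.$$
Lemma 3 now gives
$$\Delta(x,y_n)\le D(x,y_n)\le D(x,x_n)\to0.$$
By Lemma 2 again, $y_n\to x$.

*Step 3. Identification of $x$.* By Step 2, $\{x_n\}$ is bounded and $x_n-T_nx_n\to0$. Then (6) gives $Tx_n\to x$, so $x\in F(T)$ by Proposition 6(b). Since $h(x)\le\ell\le\inf_{F(T)}h$, we conclude that $x=\Pi_{F(T)}^{\varphi,f}(u)$. $\square$

The proximal point theorem [4, Theorem 29] follows in the same class of spaces.

**Corollary 8.** *Let $X,\varphi,C,f,u$ be as in Theorem 7, and let $\lambda>0$. Let $A:X\to2^{X^*}$ be monotone, with $A^{-1}0\ne\emptyset$, $\operatorname{dom}A\subset C$, and $J(C)\subset\operatorname{ran}(J+\lambda A)$. Then iteration (7) with $T_n=(J+\lambda A)^{-1}J$ converges strongly to $\Pi_{A^{-1}0}^{\varphi,f}(u)$.*

*Proof.* For $z\in C$, the range condition gives $Tz\in C$ with $Jz-JTz\in\lambda A(Tz)$. Monotonicity of $A$ yields (5) for any such choices. Taking $z=w$ and using Lemma 3 shows that the choice is unique. Hence $T$ is $\varphi$-firmly nonexpansive and $F(T)=A^{-1}0$. The constant sequence $T_n=T$ satisfies (6), so Theorem 7 applies. $\square$

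**Remark 9.** The closest argument is [6, Lemma 3.5], which uses four auxiliary results:

1. the Pythagorean inequality for Bregman projections, a form of their first-order optimality condition;
2. a lemma that bounds $\{x_n\}$;
3. a second lemma that bounds $\{y_n\}$;
4. the two-sequence property that $D(a_n,b_n)\to0$, with $\{b_n\}$ bounded, forces $a_n-b_n\to0$.

In Hilbert space with $\varphi(t)=t$ these are immediate, and we claim no gain there. In the setting of [4], the fourth is the main technical step, developed in [4, Lemmas 5 and 6, Propositions 9 and 10].

Our proof replaces the first result by the one-line estimate (4). The limit point is chosen before any convergence is proved, so one argument of $\Delta$ stays fixed, and Lemma 2 replaces the other three.

The two-sequence property is in fact unavailable unless $X$ is uniformly convex. To see this, let $a_n,b_n$ be unit vectors whose midpoints $m_n$ satisfy $\|m_n\|\to1$. Then
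$$D(a_n,m_n)+D(b_n,m_n)=\Delta(a_n,b_n)\to0,$$
and the property would force $a_n-b_n\to0$.

The argument of [7] delegates the convergence of $\{x_n\}$ to [8]. It assumes less convexity than we do (strict convexity and the Kadec–Klee property) but more smoothness (a Fréchet differentiable norm). Here the convergence of $\{x_n\}$ is the first display of Step 2.

**Remark 10.** Two points in [4] need correction.

(a) Read literally, the definition [4, (69)] and the wording of [4, Theorem 28] interchange the roles of $T$ and $\{T_n\}$ in (6). Under that reading the theorem is false. Take $X=C=\mathbb R$, $\varphi(t)=t$, $f=0$, $u=1$, $T=0$, and $T_nz=e^{-2^{-n}}z$. If $z_s-Tz_s\to0$, then $z_s-T_nz_s\to0$ for every $n$, so the literal hypothesis holds. Yet (7) gives $x_{n+1}=T_nx_n$, and $x_n\to e^{-1}\notin F(T)$. The intended hypothesis is (6), as the step following [4, (83)] shows.

(b) The proof in [4] asserts that $f(x_n)\to0$ in order to apply its Proposition 16. This can fail even when $\min_Cf=0$. For $X=C=\mathbb R$, $\varphi(t)=t$, $f(z)=|z-1|$, $u=1$, and $T_n=T=0$, we have $x_n=0$ and $f(x_n)=1$ for all $n\ge2$. Our proof does not use this assertion, so it establishes the theorem for every admissible $f$.
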